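# Exact Inference in Gaussian Copula Regression: There Is No Rank Analogue of Student's Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based methods for Gaussian copula regression are known to match the convergence rates of linear regression without knowledge of the marginal transformations. We ask whether the exact inference of the linear model can also be matched. We first characterize the algebraic parameters of a Gaussian copula that admit informative exact confidence sets based on ranks: some linear combination of Kendall's taus and Spearman's rhos must be a nonconstant function of the parameter. A regression coefficient fails this condition as soon as there are two covariates. At every sample size, an exact confidence set then covers all but a discrete set of false values as often as it covers the true one. For testing that a coefficient is zero in the presence of $s$ nuisance coefficients, every exact rank test has power at most $\alpha+2^{-s/4}$ against standardized effects below $\frac19\sqrt{s/n}$. Both conclusions extend, in the worst case over the transformations, to procedures that are not based on ranks.

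## 1 Introduction

The Gaussian linear model has an exact sampling theory. When there are more observations than covariates, Student's interval covers a coefficient with precisely the nominal probability, whatever the values of the other parameters. In practice the variables are often transformed before the model is fitted, and the right transformations are seldom known. It is natural to ask how much of the exact theory survives.

The Gaussian copula regression model of Cai and Zhang [4] makes this question precise. One observes $n$ independent copies of $(Y,X_1,\dots,X_p)$. For unknown strictly increasing functions $\boldsymbol f=(f_0,\dots,f_p)$, the vector $(\tilde Y,\tilde{\boldsymbol X})=(f_0(Y),f_1(X_1),\dots,f_p(X_p))$ has law $N(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix. Hence

$$\tilde Y=\tilde{\boldsymbol X}^\top\boldsymbol\beta+\sigma\epsilon,\qquad \boldsymbol\beta=\Sigma_{XX}^{-1}\Sigma_{XY},\qquad \sigma^2=1-\boldsymbol\beta^\top\Sigma_{XX}\boldsymbol\beta, \tag{1}$$

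with $\epsilon\sim N(0,1)$ independent of the covariates. Cai and Zhang insert a Kendall's tau estimate of $\Sigma$ into the least squares loss. They then de-bias the resulting Lasso to construct asymptotic confidence intervals and tests for $\beta_i$.

The question of the present paper is whether any interval for $\beta_i$ can have coverage exactly $1-\alpha$, and whether any test can have null rejection probability exactly $\alpha$, without knowledge of $\boldsymbol f$. Randomization is allowed, so the discreteness of ranks is no obstacle. With one covariate, exact intervals of length $O(n^{-1/2})$ exist. With more, we obtain three results.

1. An algebraic parameter admits informative exact rank inference if and only if some linear combination of Kendall's taus and Spearman's rhos is a nonconstant function of it (Theorem 2.1).
2. Every exact rank confidence set for $\beta_i$ has the same expected size as one that ignores the data (Theorem 3.1). No rank loss function has a risk that identifies $\boldsymbol\beta$ (Theorem 3.2).
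3. An exact rank test of $\beta_i=0$ cannot detect effects of smaller order than $\sqrt{s/n}$, where $s$ is the number of nuisance coefficients (Theorem 3.3). Student's test needs only order $1/\sqrt n$ when $p\le n/2$.

Earlier work shows that little is lost asymptotically by passing to ranks. Klaassen and Wellner [9] and Hoff, Niu and Wellner [8] identified a least favorable submodel that is itself Gaussian. Barber and Kolar [2] constructed asymptotically exact root-$n$ intervals for entries of $\Sigma^{-1}$ in high dimensions. Zhao [17] recently proved that the normal-score correlation matrix is within $O((\log p+\log\log n)/n)$ of its oracle counterpart, entrywise.

On the negative side, it is known that particular statistics such as Kendall's partial tau are not centered under conditional independence [10]. Shah and Peters [15] proved that conditional independence is untestable in a fully nonparametric model. That obstruction is absent here, since consistent tests exist. Our question is closer in spirit to Linnik's study of similar tests with nuisance parameters [12]. To our knowledge it has not been considered for ranks in the Gaussian copula model.

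The proofs use two classical facts. Gaussian orthant probabilities are iterated integrals of arcsine differentials, by the formula of Schläfli and Plackett [14]; see Aomoto [1]. Linear relations among such integrals with algebraic coefficients reduce to relations with constant coefficients [6, 7]. The new step is to deduce that a power function which is constant on an algebraic null hypothesis must, under a checkable condition, be flat in the directions leaving it.

Section 2 gives the characterization, and Section 3 treats the regression model. Section 4 discusses the scope of the results. The main theorems are proved in Section 5 and the auxiliary lemmas in Section 6.

## 2 Exact Inference from Ranks

We start with notation. The variables are indexed by $0,1,\dots,p$, with $0$ for the response. Let $\mathcal E$ be the convex set of positive definite correlation matrices $\Sigma=(\sigma_{jl})$ of order $p+1$. It is open in the space of off-diagonal entries. The condition number of $\Sigma$ is $\kappa(\Sigma)$. Throughout, $n\ge2$ and $0<\alpha<1$.

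A function $g$ on a connected open subset of $\mathbb R^q$ is a *Nash function* if it is real analytic and $P(x,g(x))\equiv0$ for a nonzero polynomial $P$. Nash maps are closed under sums, products, differentiation, composition and local inversion [3]. Regression coefficients and partial correlations are Nash functions of $\Sigma$.

### 2.1 Rank Procedures

Let $R$ be the array of within-column ranks of the data. Its law depends only on $\Sigma$. A *rank test* is a function $\phi(R)\in[0,1]$. A *rank confidence set* $CI$ is a measurable random set determined by $R$ and an independent random variable.

The population Kendall's tau and Spearman's rho are [11]

$$\tau_{jl}=\frac2\pi\arcsin\sigma_{jl},\qquad \rho_{jl}=\frac6\pi\arcsin\frac{\sigma_{jl}}2 .$$

A *Kendall–Spearman combination* is a function

$$L(\Sigma)=\sum_{j<l}\left(c_{jl}\tau_{jl}+c'_{jl}\rho_{jl}\right)=\sum_{j<l}\lambda_{jl}(\sigma_{jl}) \tag{2}$$

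with real constants $c_{jl},c'_{jl}$. The second expression collects the terms for each pair.

Consider a model given by a Nash map $\vartheta\mapsto\Sigma(\vartheta)\in\mathcal E$ on a connected open set $U\subset\mathbb R^q$. The parameter of interest is a Nash map $\theta:U\to\mathbb R^k$ whose derivative has rank $k$ everywhere.

**Definition 1.** A value $b\in\theta(U)$ is *testable* at sample size $n$ if there is a statistic $T(R)$ such that $\mathbb E_\vartheta T=0$ whenever $\theta(\vartheta)=b$, and $\mathbb E_\vartheta T\ne0$ for some $\vartheta\in U$.

Since $R$ takes finitely many values, $\alpha+\varepsilon T$ is a test for small $\varepsilon$. Thus $b$ is testable precisely when some exact rank test of $\theta=b$ has a nonconstant power function. If $b$ is not testable, every rank confidence set with coverage exactly $1-\alpha$ contains $b$ with probability $1-\alpha$, whatever the true parameter is.

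### 2.2 A Characterization

**Theorem 2.1.**

(a) *Suppose some Kendall–Spearman combination $L$ is, on $U$, a nonconstant function of $\theta$. Then for $n\ge3$ every $b\in\theta(U)$ is testable. There is also a rank confidence set for $\theta$ with coverage exactly $1-\alpha$, over which $L$ varies by at most $C_{L,\alpha}/\sqrt n$.*

(b) *Suppose every Kendall–Spearman combination $L$ with $dL\wedge d\theta_1\wedge\dots\wedge d\theta_k\equiv0$ is constant on $U$. Then for every $n$ the testable values form a Lebesgue null set. If $k=1$, they have no accumulation point in $\theta(U)$.*

The differential condition in (b) says that $L$ is locally constant on the level sets of $\theta$. When these are connected, exactly one of (a) and (b) applies. So statistics of three observations already decide which parameters admit exact inference, and rank statistics of higher order add no further parameters.

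A correlation $\sigma_{01}$ falls under (a). The difference $\sigma_{01}-\sigma_{02}$, in the full model with $p=2$, falls under (b). Indeed, the differential condition forces every $\lambda'_{jl}$ to be constant, and hence zero. The value $b=0$ is nevertheless testable, using the difference of two sample taus. The exceptional set in (b) therefore cannot be dropped.

## 3 Statistical Inference for the Regression Coefficients

We now turn to model (1). For $1<M\le\infty$, let

$$\Theta(s,M)=\{\Sigma\in\mathcal E:\ \|\boldsymbol\beta\|_0\le s,\ \kappa(\Sigma)<M\}.$$

All results below allow $M$ to be arbitrarily close to one. They are not caused by collinearity or by a vanishing noise level.

### 3.1 Confidence Intervals

Fix a coordinate $i$, and let $\mathcal B$ be the set of values of $\beta_i$ on $\Theta(s,M)$. This is an open set containing zero.

**Theorem 3.1.** *Let $2\le s\le p$. There is a set $\mathcal N\subset\mathcal B$, depending only on $(n,p,s,M)$ and without accumulation points in $\mathcal B$, with the following property. If a rank confidence set satisfies $P_\Sigma(\beta_i\in CI)=1-\alpha$ for all $\Sigma\in\Theta(s,M)$, then*

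$$P_\Sigma(b\in CI)=1-\alpha \tag{3}$$

*for every $b\in\mathcal B\setminus\mathcal N$ and every $\Sigma\in\mathcal E$ with $|\mathrm{supp}(\boldsymbol\beta)\cup\{i\}|\le s$. In particular, for these $\Sigma$,*

$$\mathbb E_\Sigma\,\mathrm{Leb}(CI\cap\mathcal B)=(1-\alpha)\,\mathrm{Leb}(\mathcal B).$$

The same expected size is achieved by reporting $\mathcal B$ with probability $1-\alpha$ and the empty set otherwise. The conclusion holds already for $p=s=2$, however large $n$ is. Hence no rank-based calibration of the intervals in [4] can make them exact and leave them informative.

### 3.2 Loss Functions

In the linear model, the expected least squares loss is uniquely minimized at $\boldsymbol\beta$ for every $n$. The estimators in [4] and [17] use rank-based substitutes for this loss. The next result shows that no substitute keeps that property.

**Theorem 3.2.** *Let $2\le s\le p$, and let $\Lambda(\boldsymbol b,R)$ be locally Lipschitz in $\boldsymbol b\in\mathbb R^p$. Suppose that, for every $\Sigma\in\Theta(s,M)$, the vector $\boldsymbol\beta$ is a local minimizer of the risk $\boldsymbol b\mapsto\mathbb E_\Sigma\Lambda(\boldsymbol b,R)$. Then, for every such $\Sigma$ and every $S\supset\mathrm{supp}(\boldsymbol\beta)$ with $|S|=s$, the risk is constant on a neighborhood of $\boldsymbol\beta$ in $\mathbb R^S$.*

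Taking $n$ to be the order of a kernel, no $U$-statistic of ranks with a locally Lipschitz kernel is a Fisher consistent loss for $\boldsymbol\beta$. In the terminology of [5], such losses cannot elicit $\boldsymbol\beta$ from any number of observations.

### 3.3 Hypothesis Testing

Theorem 3.1 says nothing about a prespecified value such as $b=0$, which might belong to $\mathcal N$. We treat this value by a separate argument. With $S=\mathrm{supp}(\boldsymbol\beta)\setminus\{i\}$, define the standardized effect

$$\delta_i=\frac{\beta_i}{\sigma}\sqrt{1-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}} .$$

This is the standardization used for the power comparison in [4].

**Theorem 3.3.** *Let $1\le s\le p-1$ and $m=\max\{1,\lfloor s/4\rfloor\}$. Suppose a rank test satisfies $\mathbb E_\Sigma\phi=\alpha$ for all $\Sigma\in\Theta(s,M)$ with $\beta_i=0$. Then all partial derivatives of $\Sigma\mapsto\mathbb E_\Sigma\phi$ of orders $1,\dots,m$ vanish at every $\Sigma$ with $\beta_i=0$ and $\|\boldsymbol\beta\|_0\le s$. Moreover, whenever $|\mathrm{supp}(\boldsymbol\beta)\setminus\{i\}|\le s$,*

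$$|\mathbb E_\Sigma\phi-\alpha|\le\left\{e\left(2+\frac n{m+1}\right)\delta_i^2\right\}^{(m+1)/2}. \tag{4}$$

*In particular, if $s\le n$ and $|\delta_i|\le\frac19\sqrt{s/n}$, the power is at most $\alpha+2^{-s/4}$.*

The bound holds at every design covariance. By continuity of the power function, it also applies to every unbiased level $\alpha$ rank test over $\Theta(s+1,M)$.

For comparison, take $s=p-1$ with $p\to\infty$, $p\le n/2$ and $M$ fixed. If the transformations are known, Student's test is exact, and its power tends to one when $\sqrt n|\delta_i|\to\infty$. An exact rank test needs an effect larger by a factor of order $\sqrt p$ at least. When $p$ is proportional to $n$, there are effects of constant size against which its power tends to $\alpha$.

### 3.4 Procedures Not Based on Ranks

One might try to regain exactness by using the numerical values of the data, for instance by estimating $\boldsymbol f$. This does not help uniformly over the transformations.

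**Theorem 3.4.** *Let $\phi$ be any Borel test based on the full data. There are a rank test $\phi^*$ and a sequence of transformations $\boldsymbol f^{(\nu)}$, each consisting of increasing homeomorphisms of $\mathbb R$, such that $\mathbb E_{\Sigma,\boldsymbol f^{(\nu)}}\phi\to\mathbb E_\Sigma\phi^*$ for every $\Sigma\in\mathcal E$.*

*Consequently, an arbitrary confidence set that is exact on $\Theta(s,M)$ for every $\boldsymbol f$ satisfies $\sup_{\boldsymbol f}P_{\Sigma,\boldsymbol f}(b\in CI)\ge1-\alpha$ for all $b$ and $\Sigma$ as in Theorem 3.1. An arbitrary test that is exact for every $\boldsymbol f$, in the setting of Theorem 3.3, satisfies (4) with $\inf_{\boldsymbol f}|\mathbb E_{\Sigma,\boldsymbol f}\phi-\alpha|$ on the left.*

## 4 Discussion

The results concern exact procedures, and they do not rule out conservative or asymptotically exact ones. Approximate centering can in fact be extremely accurate. Put $n'=\lfloor n/2\rfloor$. Products over disjoint pairs of observations estimate $\tau_{jl},\dots,\tau_{jl}^{n'}$ without bias. Truncating the sine series therefore gives an estimator of $\sigma_{jl}$ with bias at most $(\pi/2)^{n'+1}/(n'+1)!$. An expansion in powers of $1/n$ would not detect this bias, which is why our arguments are algebraic.

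The transformations of the covariates are essential in Theorem 3.3. Suppose only $f_0$ is unknown and $n>p$. Then one may regress $\tilde X_i$ on the other covariates and the ranks of $Y$. Student's test for the last coefficient is exact under $\beta_i=0$.

We have not determined whether the single value $b=0$ is testable. Theorem 3.3 leaves room for an exact test with power against effects larger than $\sqrt{s/n}$. We know of no such test and do not claim that this rate is attained.

## 5 Proofs

We first state four lemmas, whose proofs are given in Section 6.

### 5.1 Technical Tools

Fix a possible value $r$ of the rank array. In each column of the latent Gaussian sample, form the $n-1$ differences between observations that are consecutive in the order $r$. This gives a nondegenerate centered Gaussian vector $(\xi_a)_{a\in I}$ such that $\{R=r\}=\{\xi_a>0\text{ for all }a\in I\}$. For $K\subset I$, put

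$$Q_K(\Sigma)=P_\Sigma(\xi_a>0\text{ for all }a\notin K\mid \xi_K=0).$$

Let $r_{aa'|K}(\Sigma)\in(-1,1)$ be the partial correlation of $\xi_a$ and $\xi_{a'}$ given $\xi_K$.

Letting $r$ range over all rank arrays, define finite-dimensional spaces of functions on $\mathcal E$ by

$$\mathcal Q_h=\mathrm{span}\{Q_K:|K|=2h\},\qquad \mathcal L_h=\mathrm{span}\{1,\ \arcsin r_{aa'|K}:|K|=2h\}.$$

The space $\mathcal Q_0$ consists of the expectations of all rank statistics, and $\mathcal Q_h=\{0\}$ for large $h$. Given a model $U\to\mathcal E$, we also regard these as functions on $U$.

**Lemma 5.1.** *Each $Q_K$ is real analytic, and*

$$dQ_K=\frac1{2\pi}\sum_{\{a,a'\}\subset I\setminus K}Q_{K\cup\{a,a'\}}\;d\arcsin r_{aa'|K}. \tag{5}$$

*Each $r_{aa'|K}$ is a Nash function of a principal submatrix of $\Sigma$ of order at most $|K|+2$. Each element of $\mathcal L_0$ is a constant plus a Kendall–Spearman combination.*

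The next lemma is a standard consequence of the calculus of residues.

**Lemma 5.2.** *Let $r_1,\dots,r_J$ be Nash functions with values in $(-1,1)$ on a connected open set. For $c\in\mathbb R^J$, put $\ell_c=\sum_jc_j\arcsin r_j$.*

(i) *If $g$ is a quotient of Nash functions and $dg=d\ell_c$, then $g$ is constant.*

(ii) *The subspace $\{c:d\ell_c=0\}$ has a basis of rational vectors.*

The main tool converts exactness into flatness of the power function.

**Lemma 5.3.** *Let $U\to\mathcal E$ be a Nash map on a connected open set. Let $V$ be the intersection of $U$ with an affine subspace of positive dimension, and assume $V$ is nonempty and connected. Suppose that, for $0\le h<m$, every element of $\mathcal L_h$ that is constant on $V$ is constant on $U$. If $\psi\in\mathcal Q_0$ vanishes on $V$, then all partial derivatives of $\psi$ on $U$ of order at most $m$ vanish on $V$.*

For $S\subset\{1,\dots,p\}$, let $\mathcal E_S=\{\Sigma\in\mathcal E:\mathrm{supp}(\boldsymbol\beta)\subset S\}$. In the coordinates $(\Sigma_{XX},\boldsymbol\beta_S)$ this is the open set $\{\Sigma_{XX}\succ0,\ \boldsymbol\beta^\top\Sigma_{XX}\boldsymbol\beta<1\}$. It is connected, since $\boldsymbol\beta$ can be shrunk to zero, and it contains the identity matrix. The last lemma shows that functions of few variables cannot detect membership in $\mathcal E_S$.

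**Lemma 5.4.**

(i) *If $S\neq\emptyset$, a Kendall–Spearman combination that is constant on $\mathcal E_S$ is zero.*

(ii) *Let $k\ge2$ and $|S|\ge2k$. Let $g$ be a finite sum of real analytic functions on $\mathcal E$, each depending only on a principal submatrix of order at most $k$. If $g=0$ on $\mathcal E_S$, then $g=0$ on $\mathcal E$.*

### 5.2 Proof of Theorem 2.1

**Part (a).** Write $Z_{1j},Z_{2j},Z_{3j}$ for three observations of variable $j$. Then

$$\tau_{jl}=\mathbb E[\mathrm{sgn}(Z_{1j}-Z_{2j})\,\mathrm{sgn}(Z_{1l}-Z_{2l})],\qquad \rho_{jl}=3\,\mathbb E[\mathrm{sgn}(Z_{1j}-Z_{2j})\,\mathrm{sgn}(Z_{1l}-Z_{3l})].$$

Hence $L=\mathbb ET$ for a rank statistic $T$ of three observations, with $|T|\le c$ for some $c>0$. Write $L(b)$ for the value of $L$ when $\theta=b$. The statistic $T-L(b)$ shows that $b$ is testable.

For the confidence set we use the randomized binomial interval [16]. Split the sample into $n'=\lfloor n/3\rfloor$ triples, and for each triple toss a coin with success probability $\frac12+T/(4c)$. The number of successes is binomial with parameter $\pi(\theta)=\frac12+L(\theta)/(4c)$. Add an independent uniform variable on $(0,1)$ to obtain $W$, which has a continuous distribution function $F_\theta$. The set

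$$CI=\{b:\alpha/2\le F_b(W)\le1-\alpha/2\}$$

has exact coverage. By Hoeffding's inequality, every $b\in CI$ satisfies $|W-n'\pi(b)|\le1+\sqrt{n'\log(2/\alpha)/2}$. This gives the bound on the variation of $L$.

**Part (b).** If $k=q$, the hypothesis makes $\Sigma$ constant and no value is testable. So assume $k<q$, and fix $b_*\in\theta(U)$.

Near a point with $\theta=b_*$, complete $\theta$ to Nash coordinates $(x,b)$ with $b=\theta$. Choose open balls $D$ and $B\ni b_*$ such that the closure of $D\times B$ lies in the range of these coordinates. We will show that the testable values in $B$ are zeros of a nonzero analytic function. Both assertions then follow, because $b_*$ is arbitrary.

*Step 1: almost every level set satisfies the hypothesis of Lemma 5.3.* Among the functions $\arcsin\sigma_{jl}$ and $\arcsin(\sigma_{jl}/2)$ on $U$, choose a maximal family $\ell_1,\dots,\ell_J$ whose differentials are linearly independent over $\mathbb R$. Call $b\in B$ *bad* if $\ell_c=\sum_jc_j\ell_j$ is constant on $D\times\{b\}$ for some $c\ne0$. By Lemma 5.2(ii), such a $c$ can be taken rational.

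For a fixed rational $c\neq0$, the corresponding values of $b$ are the zeros of the analytic function

$$b\mapsto\int_D\|\nabla_x\ell_c(x,b)\|_2^2\,dx .$$

If this function vanished identically, then $d\ell_c\wedge d\theta_1\wedge\dots\wedge d\theta_k$ would vanish on $D\times B$, and hence on $U$. By hypothesis $\ell_c$ would be constant, contrary to the choice of the $\ell_j$. The bad values therefore form a countable union of null sets.

If $b_0$ is not bad, Lemma 5.3 applies with $m=1$ to the slice $D\times\{b_0\}$ of $D\times B$. Thus

$$\psi\in\mathcal Q_0\ \text{ and }\ \psi(\cdot,b_0)\equiv0\quad\Longrightarrow\quad\nabla_b\psi(\cdot,b_0)\equiv0. \tag{6}$$

*Step 2: a linear relation cannot vary with $b$.* Let $\psi_1,\dots,\psi_N$ be a basis of $\mathcal Q_0$ as a space of functions on $U$. For $t\le N$, define the Gram determinant

$$\Delta_t(b)=\det\left(\int_D\psi_j(x,b)\psi_l(x,b)\,dx\right)_{j,l\le t}.$$

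It is analytic in $b$, and every testable $b\in B$ is a zero of $\Delta_N$.

Suppose $\Delta_N\equiv0$, and let $t$ be the least index with $\Delta_t\equiv0$. Then $t\ge2$. On a ball $B'\subset B$ where $\Delta_{t-1}\ne0$, the normal equations give analytic functions $c_j$ with

$$\psi_t(x,b)=\sum_{j<t}c_j(b)\psi_j(x,b),\qquad (x,b)\in D\times B'.$$

Let $b_0\in B'$ be a value that is not bad. The function $\psi=\psi_t-\sum_{j<t}c_j(b_0)\psi_j$ belongs to $\mathcal Q_0$, and on $D\times B'$ it equals $\sum_{j<t}\{c_j(b)-c_j(b_0)\}\psi_j$. By (6),

$$\sum_{j<t}\nabla c_j(b_0)\,\psi_j(\cdot,b_0)\equiv0 .$$

Since $\Delta_{t-1}(b_0)\ne0$, all $\nabla c_j(b_0)$ vanish. Such $b_0$ are dense in $B'$, so the $c_j$ are constant. By analyticity, $\psi_t=\sum_{j<t}c_j\psi_j$ on all of $U$. This is a contradiction, so $\Delta_N\not\equiv0$. $\square$

### 5.3 Proof of Theorems 3.1 and 3.2

Let $|S|=s\ge2$. Let $U$ be an open ball in $\mathcal E_S$, in the coordinates $(\Sigma_{XX},\boldsymbol\beta_S)$, and let $\theta$ be a nonempty subvector of $\boldsymbol\beta_S$. We first verify the hypothesis of Theorem 2.1(b).

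Suppose $L$ in (2) satisfies the differential condition. Then its derivatives in $\Sigma_{XX}$, at fixed $\boldsymbol\beta$, vanish on $U$ and hence on $\mathcal E_S$. Since $\sigma_{0j}=\sum_l\sigma_{jl}\beta_l$, this says

$$\lambda'_{jl}(\sigma_{jl})+\beta_l\lambda'_{0j}(\sigma_{0j})+\beta_j\lambda'_{0l}(\sigma_{0l})=0,\qquad1\le j<l\le p .$$

Setting $\boldsymbol\beta=0$ gives $\lambda'_{jl}\equiv0$ for $j,l\ge1$. Given $j\ge1$, choose $l\in S\setminus\{j\}$ and set $\boldsymbol\beta=t\boldsymbol e_l$ with $0<t<1$. Then $\lambda'_{0j}(t\sigma_{jl})=0$, so $\lambda'_{0j}\equiv0$. Thus $L=0$, as required.

*Theorem 3.1.* Let $\mathcal N$ be the set of $b\in\mathcal B$ for which the following statement fails: every $\psi\in\mathcal Q_0$ that vanishes on $\Theta(s,M)\cap\{\beta_i=b\}$ also vanishes on $\mathcal E_S$, for all $S\ni i$ with $|S|=s$.

Fix $b_*\in\mathcal B$ and such a set $S$. Some point of $\mathcal E_S$ has $\beta_i=b_*$ and $\kappa<M$. For $b_*\neq0$ this follows by permuting the other covariates, and for $b_*=0$ one can take the identity matrix. Choose a ball $U\subset\mathcal E_S\cap\{\kappa<M\}$ around that point.

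By Theorem 2.1(b) with $\theta=\beta_i$, no $b$ in a punctured neighborhood of $b_*$ is testable in the model $U$. For such $b$, a function $\psi$ as above vanishes on $U$, and by analyticity on $\mathcal E_S$. There are finitely many sets $S$, so $b_*$ is not an accumulation point of $\mathcal N$.

Taking $\psi(\Sigma)=P_\Sigma(b\in CI)-(1-\alpha)$ gives (3). The formula for the expected size follows from Fubini's theorem.

*Theorem 3.2.* Choose a ball $U\subset\mathcal E_S\cap\{\kappa<M\}$ around $\Sigma$, and take $\theta=\boldsymbol\beta_S$. Almost every $\boldsymbol b$ in the ball $\theta(U)\subset\mathbb R^S$ has two properties. It is not testable, by Theorem 2.1(b). Each of the finitely many functions $\Lambda(\cdot,r)$, restricted to $\mathbb R^S$, is differentiable at $\boldsymbol b$, by Rademacher's theorem.

For such $\boldsymbol b$, the minimizing property shows that $\nabla_S\Lambda(\boldsymbol b,R)$ has mean zero on $U\cap\{\theta=\boldsymbol b\}$. It therefore has mean zero on all of $U$, and in particular under $\Sigma$. So the risk under $\Sigma$ is locally Lipschitz with zero gradient almost everywhere on $\theta(U)$. It is constant there. $\square$

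### 5.4 Proof of Theorem 3.3

**Step 1: flatness.** Let $\psi(\Sigma)=\mathbb E_\Sigma\phi-\alpha$, which belongs to $\mathcal Q_0$. Take any set $S'$ of $s$ covariates not containing $i$. The function $\psi$ vanishes near the identity matrix in $\mathcal E_{S'}$, and hence on all of $\mathcal E_{S'}$.

We apply Lemma 5.3 with $U=\mathcal E$, in the coordinates $(\Sigma_{XX},\boldsymbol\beta)$, and $V=\mathcal E_{S'}$. If $s<4$, then $m=1$ and the hypothesis follows from Lemma 5.4(i). If $s\ge4$ and $h<m$, each generator of $\mathcal L_h$ involves at most $2m$ variables. Since $s\ge4m$, the hypothesis follows from Lemma 5.4(ii) with $k=2m$.

Every $\Sigma$ with $\beta_i=0$ and $\|\boldsymbol\beta\|_0\le s$ lies in some such $\mathcal E_{S'}$. This proves the first assertion.

**Step 2: the power bound.** Let $S=\mathrm{supp}(\boldsymbol\beta)\setminus\{i\}$. Let $W$ be the residual of $\tilde X_i$ on $\tilde{\boldsymbol X}_S$, scaled to have variance one. For a suitable $\boldsymbol\gamma$, model (1) reads

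$$\tilde Y=\tilde{\boldsymbol X}_S^\top\boldsymbol\gamma+\sigma(tW+\epsilon),\qquad t=\delta_i .$$

Let $t$ vary with everything else fixed, and let $\Sigma_t$ be the resulting correlation matrix. Rescaling $\tilde Y$ does not change the ranks, so the power at $t$ is $\alpha+\psi(\Sigma_t)$. Since $\Sigma_0\in\mathcal E_S$, Step 1 gives $\psi(\Sigma_t)=O(|t|^\mu)$ as $t\to0$, where $\mu=m+1$.

Let $\boldsymbol W\in\mathbb R^n$ collect the sample values of $W$, and let $\boldsymbol e$ collect those of $(\tilde Y-\tilde{\boldsymbol X}_S^\top\boldsymbol\gamma)/\sigma$. Under $t=0$, the variable $\zeta=\boldsymbol W^\top\boldsymbol e/\|\boldsymbol W\|_2$ is standard normal and independent of $\boldsymbol W$. The likelihood ratio of the latent sample is

$$\exp\left(t\|\boldsymbol W\|_2\,\zeta-\tfrac12t^2\|\boldsymbol W\|_2^2\right)=\sum_{j\ge0}t^jA_j,\qquad A_j=\frac{\|\boldsymbol W\|_2^jH_j(\zeta)}{j!},$$

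where $H_j$ is the monic Hermite polynomial of degree $j$.

The $A_j$ are orthogonal under $t=0$. Their squared norms $a_j=\mathbb E\|\boldsymbol W\|_2^{2j}/j!$ satisfy

$$\sum_ja_ju^j=(1-2u)^{-n/2},\qquad 0\le u<\tfrac12 .$$

Hence, for $t^2<\frac12$, the series converges in $L^2$ and $\psi(\Sigma_t)=\sum_jt^j\,\mathbb E_0[(\phi-\alpha)A_j]$. The terms with $j<\mu$ vanish.

Put $u=\mu/(n+2\mu)$. If $t^2\le u$, the Cauchy–Schwarz inequality gives

$$\psi(\Sigma_t)^2\le\sum_{j\ge\mu}a_jt^{2j}\le\left(\frac{t^2}u\right)^\mu\left(1+\frac{2\mu}n\right)^{n/2}\le\left(\frac{et^2}u\right)^\mu .$$

If $t^2>u$, the last expression exceeds one. This proves (4).

Finally, $\mu>s/4$, so $2+n/\mu\le6n/s$ when $s\le n$. Since $6e/81<1/4$, the right side of (4) is then at most $2^{-\mu}\le2^{-s/4}$ for $|\delta_i|\le\frac19\sqrt{s/n}$. $\square$

### 5.5 Proof of Theorem 3.4

We use Ramsey's theorem to pass to an order-invariant rule, a device familiar from decision tree complexity [13]. Fix an integer $\nu\ge n$ and put $N=n(p+1)$. For an $n\times(p+1)$ integer array $z$, let

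$$\bar\phi(z)=\int_{[0,1]^N}\phi(z+u)\,du .$$

Given an $N$-element set $A\subset\mathbb N$ and a rank array $r$, form the array $z(A,r)$ as follows. Place the $n$ smallest elements of $A$ in column $0$, the next $n$ in column $1$, and so on, and order each column according to $r$. Color $A$ by the vector $(\lfloor\nu\bar\phi(z(A,r))\rfloor)_r$.

There are finitely many colors. By Ramsey's theorem, some set of $\nu(p+1)$ integers has all its $N$-element subsets of one color. Split this set into consecutive blocks $G_0,\dots,G_p$ of size $\nu$. The common color, divided by $\nu$, defines a rank test $\phi_\nu$ with

$$|\bar\phi(z)-\phi_\nu(R(z))|\le1/\nu \tag{7}$$

whenever, for each $j$, column $j$ of $z$ has distinct entries from $G_j$.

Let $g_{j1}<\dots<g_{j\nu}$ be the elements of $G_j$. Choose a distribution function $F_j$ with a positive continuous density that is close in $L^1$ to the uniform density on $\bigcup_l[g_{jl},g_{jl}+1]$. If it is close enough, its conditional law on the $l$th of its $\nu$ equiprobable quantile intervals is within $1/\nu$, in total variation, of the uniform law on $[g_{jl},g_{jl}+1]$. Put $f_j^{(\nu)}=\Phi^{-1}\circ F_j$.

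The data are obtained by applying the $F_j^{-1}$ columnwise to an array in $[0,1]^N$ whose density $c_\Sigma$ does not depend on $\nu$. Replace $c_\Sigma$ by its averages over the grid cells of side $1/\nu$. For fixed $\Sigma$, this changes the density by $o(1)$ in $L^1$ and leaves the cell probabilities unchanged.

After this replacement, the entries are independent given the cell. The conditional mean of $\phi$ is therefore within $N/\nu$ of $\bar\phi(z)$, where $z$ is the corresponding array of integers $g_{jl}$. The probability that two entries of some column share a quantile interval is at most $(p+1)\binom n2/\nu$. Outside this event, the cell determines $R$ and (7) applies. Hence

$$\mathbb E_{\Sigma,\boldsymbol f^{(\nu)}}\phi-\mathbb E_\Sigma\phi_\nu\to0 .$$

Rank tests form a compact set, so $\phi_\nu$ converges to some $\phi^*$ along a subsequence that does not depend on $\Sigma$. This proves the first assertion.

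If $\phi$ is exact on a null hypothesis for every $\boldsymbol f$, then $\phi^*$ is exact on that hypothesis. The assertion on tests follows from Theorem 3.3. For confidence sets, let $\phi$ be the conditional probability that $b\notin CI$ given the data, and use the definition of $\mathcal N$ in Section 5.3. $\square$

## 6 Proof of Auxiliary Lemmas

### Proof of Lemma 5.1

Let $\varphi$ be a centered Gaussian density with unit variances and correlations $r_{aa'}$. Plackett's identity [14] states that $\partial\varphi/\partial r_{aa'}=\partial^2\varphi/\partial x_a\partial x_{a'}$. Integrate it over the positive orthant. The derivative of the orthant probability in $r_{aa'}$ is then

$$\frac1{2\pi\sqrt{1-r_{aa'}^2}}\;P(\text{all other coordinates are positive}\mid x_a=x_{a'}=0).$$

Applying this to the standardized conditional law of $\xi_{I\setminus K}$ given $\xi_K=0$ yields (5).

The covariances of the $\xi_a$ are affine in $\Sigma$, and each $\xi_a$ involves one column. This gives the assertion about $r_{aa'|K}$. The function $Q_K$ is constant when $|I\setminus K|\le1$, so its analyticity in general follows from (5) by downward induction on $|K|$.

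Two differences from the same column have constant correlation. For differences from columns $j\ne l$, the correlation is $0$, $\pm\sigma_{jl}/2$ or $\pm\sigma_{jl}$, according as they share zero, one or two observations. This proves the assertion about $\mathcal L_0$. $\square$

### Proof of Lemma 5.2

Put $u_j=\sqrt{1-r_j^2}+\mathrm i\,r_j$, so that $d\ell_c=-\mathrm i\sum_jc_j\,du_j/u_j$. On a line segment with parameter $t$, finitely many algebraic functions generate a finite extension of $\mathbb C(t)$. They may thus be regarded as meromorphic functions on one compact Riemann surface. On that surface $d\ell_c$ has at most simple poles, with residue $-\mathrm i\sum_jc_j\,\mathrm{ord}_P(u_j)$ at a point $P$.

(i) Suppose $g$ is nonconstant. Choose a segment on which it is analytic and nonconstant, and include $g$ among the functions above. Then $g$ has a pole on the surface, where $dg$ has a pole of order at least two. This contradicts $dg=d\ell_c$.

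(ii) If $d\ell_c=0$ on a given segment, then $\sum_jc_j\,\mathrm{ord}_P(u_j)=0$ for all $P$. Conversely, the solutions of these integer equations are spanned by integer vectors. For an integer solution, $\prod_ju_j^{c_j}$ has no zeros or poles and is constant, so $d\ell_c=0$ on the segment. Letting the segment vary shows that $\{c:d\ell_c=0\}$ is defined by linear equations with integer coefficients. $\square$

### Proof of Lemma 5.3

**Step 1.** In this step all functions are restricted to $V$. Let $\mathcal Q$ and $\mathcal L$ be the sums of the restricted spaces $\mathcal Q_h$ and $\mathcal L_h$. Let $\mathbb K$ be the field of quotients of Nash functions on $V$, viewed inside the field of quotients of analytic functions. It is closed under partial differentiation and contains the partial derivatives of all elements of $\mathcal L$.

We claim that a real basis of $\mathcal Q$ is linearly independent over $\mathbb K$. This is a version of the independence criterion in [7], and we include a direct proof.

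Choose a real basis $e_1,\dots,e_N$ of $\mathcal Q$ by successively extending bases of $\sum_{h'\ge h}\mathcal Q_{h'}$ as $h$ decreases. By (5),

$$de_t=\sum_{j<t}e_j\,d\ell_{tj},\qquad\ell_{tj}\in\mathcal L .$$

Suppose the claim is false. Take the least $t$ for which $e_t=\sum_{j<t}g_je_j$ with $g_j\in\mathbb K$. Differentiate this identity and compare the coefficients of $e_1,\dots,e_{t-1}$, which are independent over $\mathbb K$. This gives

$$dg_j=d\ell_{tj}-\sum_{j<l<t}g_l\,d\ell_{lj},\qquad j<t .$$

By Lemma 5.2(i), $g_{t-1}$ is constant. The right side for $j=t-2$ is then the differential of an element of $\mathcal L$, so $g_{t-2}$ is constant too. Continuing downward, all the $g_j$ are constant. This contradicts independence over $\mathbb R$ and proves the claim.

Now let $\psi_j\in\mathcal Q$ and $\ell_j\in\mathcal L$, with the $d\ell_j$ linearly independent over $\mathbb R$. Then

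$$\sum_j\psi_j\,d\ell_j=0\ \text{ on }V\quad\Longrightarrow\quad\psi_j=0\ \text{ on }V\text{ for all }j. \tag{8}$$

To see this, write $\psi_j=\sum_tc_{jt}e_t$. The claim gives $\sum_jc_{jt}\,d\ell_j=0$ for each $t$, so all $c_{jt}$ vanish.

**Step 2.** We prove the following by downward induction on $h\le m$: if $\psi\in\mathcal Q_h$ vanishes on $V$, then its partial derivatives on $U$ of order at most $m-h$ vanish on $V$. The case $h=m$ is trivial.

For $h<m$, use (5) to write

$$d\psi=\sum_j\psi_j\,d\ell_j\quad\text{on }U, \tag{9}$$

where $\psi_j\in\mathcal Q_{h+1}$, $\ell_j\in\mathcal L_h$, and the $d\ell_j$ are linearly independent over $\mathbb R$ on $U$. By hypothesis, they remain independent after restriction to $V$. The left side of (9) restricts to zero, so (8) shows that every $\psi_j$ vanishes on $V$.

By the induction hypothesis, the derivatives of the $\psi_j$ of order at most $m-h-1$ vanish on $V$. Since (9) holds on all of $U$, Leibniz's rule gives the assertion for $\psi$. The case $h=0$ is the lemma. $\square$

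### Proof of Lemma 5.4

(i) Write $L$ as in (2). It vanishes at the identity matrix, and hence on $\mathcal E_S$. Taking $\boldsymbol\beta=0$ and one nonzero covariate correlation gives $\lambda_{jl}=0$ for $j,l\ge1$. Fix $l\in S$. Taking $\boldsymbol\beta=t\boldsymbol e_l$ with independent covariates gives $\lambda_{0l}=0$. Making one correlation $\sigma_{jl}$ nonzero as well gives $\lambda_{0j}(t\sigma_{jl})=0$. Thus $L=0$.

(ii) For $B\subset\{0,\dots,p\}$, let $\Sigma^B\in\mathcal E$ be obtained from $\Sigma$ by setting the off-diagonal entries outside $B\times B$ to zero. By Möbius inversion,

$$g=\sum_Bg_B,\qquad g_B(\Sigma)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}g(\Sigma^{B'}).$$

If $|B|>k$, each summand of $g$ ignores some index in $B$, and its contributions to $g_B$ cancel in pairs. It therefore suffices to prove $g(\Sigma^B)\equiv0$ for $|B|\le k$.

Fix such a set $B$. Put $B_0=B\cup\{0\}$, $A=B\cap S$ and $D=B\setminus(S\cup\{0\})$. Since $|S|\ge2k$, we can choose a set $P=\{v_1,\dots,v_k\}\subset S\setminus B$. We use these covariates as a chain of confounders from the response to $D$.

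Consider matrices near the identity with an arbitrary $B_0\times B_0$ block, with

$$\sigma_{0v_1}=x_1,\qquad\sigma_{v_{l-1}v_l}=x_l\ \ (2\le l\le k),\qquad\sigma_{v_kj}=y_j\ \ (j\in D),$$

and with all other off-diagonal entries zero. Parametrize the block by

$$t_j=\sigma_{0j}-\Sigma_{0A}\Sigma_{AA}^{-1}\Sigma_{Aj},\qquad j\in D,$$

together with the vector $w$ of its remaining entries. On this family, $g$ is a convergent power series $G(w,t,x,y)$.

Each summand of $g$ omits one of the $k+1$ indices $0,v_1,\dots,v_k$, and so does not depend on at least one $x_l$. Consequently,

$$\text{no monomial of }G\text{ is divisible by }x_1\cdots x_k. \tag{10}$$

A matrix lies in $\mathcal E_S$ exactly when $\sigma_{0j}=\Sigma_{0S}\Sigma_{SS}^{-1}\Sigma_{Sj}$ for every covariate $j\notin S$. In our family, $\Sigma_{SS}$ is block diagonal, with blocks $\Sigma_{AA}$, the tridiagonal matrix $\Sigma_{PP}$, and an identity matrix. The condition is automatic for $j\notin D$. For $j\in D$ it becomes

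$$t_j=\eta(x)\,y_j,\qquad\eta(x)=x_1(\Sigma_{PP}^{-1})_{1k}=\frac{(-1)^{k-1}x_1\cdots x_k}{\det\Sigma_{PP}} .$$

Write $G=\sum_{r\ge0}G_r$, with $G_r$ homogeneous of degree $r$ in $t$. Since $g=0$ on $\mathcal E_S$,

$$\sum_{r\ge0}\eta(x)^r\,G_r(w,y,x,y)=0 .$$

Suppose some series $G_r(w,y,x,y)$ is nonzero, and take the least such $r$. Dividing the identity by $\eta^r$ shows that this series is divisible by $x_1\cdots x_k$. This contradicts (10). Hence $G_r(w,y,x,y)=0$ for all $r$.

Substitute $y=\varepsilon t$, divide by $\varepsilon^r$, and let $\varepsilon\to0$. This gives $G_r(w,t,x,0)=0$ for every $r$, and in particular $G(w,t,0,0)=0$. Thus $g(\Sigma^{B_0})=0$ near the identity, and by analyticity for all $\Sigma\in\mathcal E$. Since $(\Sigma^B)^{B_0}=\Sigma^B$, the proof is complete. $\square$
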